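# A Sharp Non-uniform Concentration Inequality for Randomized Orthogonal Array Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $W$ be the standardized estimator of $\int_{[0,1]^3}f$ obtained from a randomized orthogonal array in $OA(q^2,3,q,2)$. Suppose that $f\in L^r$ with $2<r<\infty$, and that $f$ is not a sum of functions of two variables. We prove that, for large $q$ and all $z,\lambda\ge0$,
$$P(z\le W\le z+\lambda)\le C(\lambda+q^{-1})e^{-z^2/2}+Cq^{2-r}(1+z)^{-r}.$$
Each term has the best possible order over integrands with bounded standardized $r$th moment. For bounded $f$ the last term is not needed when $z\le cq^{1/4}$. Beyond that point the Gaussian factor gives way to $\exp(-c(qz^2)^{1/3})$, and an example shows that this change does occur.

**Keywords :** Randomized orthogonal array, concentration function, non-uniform bound, moderate deviations.

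**2020 Mathematics Subject Classification :** 60E15, 60F05, 60F10, 62E20.

## 1 Introduction and Main Result

Let $f$ be square integrable on $[0,1]^3$ and let $\mu=\int f$. When $f$ is the output of a costly simulation, $\mu$ must be estimated from few evaluations. Owen [12] and Tang [20] proposed placing them by means of an orthogonal array, which stratifies all low-dimensional margins at once.

We use the design studied by Loh [7]. Put $[q]=\{0,\dots,q-1\}$, where $q\ge2$, and call the points of $[q]^3$ *cells*. An array in $OA(q^2,3,q,2)$ is identified with its set of rows $L\subset[q]^3$. Any two coordinates of a row may be prescribed, and they determine the third. Take

(a) uniform random permutations $\pi_1,\pi_2,\pi_3$ of $[q]$, and

(b) for each cell $x$, a uniform random point $X_x$ of $(x+[0,1]^3)/q$,

all independent. Write $\pi e=(\pi_1e_1,\pi_2e_2,\pi_3e_3)$ and
$$\hat\mu=\frac1{q^2}\sum_{e\in L}f(X_{\pi e}),\qquad W=\frac{\hat\mu-\mu}{\sigma},$$
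where $\sigma^2=\operatorname{Var}\hat\mu$ is assumed positive. Loh bounded the error in the normal approximation of $W$. Laipaporn and Neammanee [4] obtained the following inequality.

**Theorem 1.1** *([4, Theorem 1.2]) If $f\in L^4$, then for $z,\lambda\ge0$, as $q\to\infty$,*
$$P(z\le W\le z+\lambda)\le\frac{C\lambda+O(q^{-1/2})}{1+z}.$$

This line of work was continued by Sungkamongkol [17]. Non-uniform normal approximations were given by Rerkruthairat [14] under a sixth moment, and by Rerkruthairat and Thongtha [15]. To our knowledge, the published bounds have errors of order at least $q^{-1/2}$ and weights that decay as a power of $z$. Central limit theorems for more general arrays are due to Loh [8] and to He and Qian [2]. For moderate deviations of statistics of a single permutation, see [5, 6].

To state our moment condition, let $M_j$ average a function on $[q]^3$ over its $j$th coordinate, and put
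$$\Pi=(\mathrm{Id}-M_1)(\mathrm{Id}-M_2)(\mathrm{Id}-M_3),\qquad Q=\mathrm{Id}-\Pi .$$
With $m(x)=Ef(X_x)$, Loh's representation of $W$ is
$$W=\sum_{e\in L}Y_{\pi e},\qquad Y_x=\frac{f(X_x)-Qm(x)}{q^2\sigma}.\tag{1.1}$$
Write $\|Y\|_r=(q^{-3}\sum_xE|Y_x|^r)^{1/r}$, with the usual meaning for $r=\infty$. We assume that
$$q\|Y\|_r\le B.\tag{1.2}$$
This is the form in which moments are used in [4, Lemma 2.2(ii)]. If $f\in L^r$ is not almost everywhere a sum of functions of two variables, then (1.2) holds for all large $q$, with $B$ independent of $q$ (see the remark after Lemma 2.1).

Some such non-degeneracy is needed in Theorem 1.1 as well. If $f(u)=\mathbb I(u_1\le\sqrt2-1)$, then $q^2\hat\mu$ is a shifted binomial variable, and the binomial has a non-trivial Poisson limit along a subsequence.

In the next two theorems, the positive constants $C,c,c_*$ depend only on $r$ and $B$.

**Theorem 1.2** *(A sharp non-uniform concentration inequality) Let $z,\lambda\ge0$.*

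*(i) If (1.2) holds with $2<r<\infty$, then*
$$P(z\le W\le z+\lambda)\le C\Big(\lambda+\frac1q\Big)e^{-z^2/2}+\frac{C}{q^{r-2}(1+z)^r}.$$

*(ii) If (1.2) holds with $r=\infty$, then*
$$P(z\le W\le z+\lambda)\le C\Big(\lambda+\frac1q\Big)\times\begin{cases}e^{-z^2/2},&z\le c_*q^{1/4},\\ e^{-c(qz^2)^{1/3}},&z>c_*q^{1/4}.\end{cases}$$

Thus under a fourth moment the bound of Theorem 1.1 becomes
$$C(\lambda+q^{-1})e^{-z^2/2}+Cq^{-2}(1+z)^{-4}.$$

We deduce Theorem 1.2 from a two-sided estimate. Let $\varphi$ be the standard normal density, and let $\Phi$ denote both its distribution function and its law.

**Theorem 1.3** *Let $z,\lambda\ge0$ and $I=[z,z+\lambda]$.*

*(i) If (1.2) holds with $2<r<\infty$, then*
$$|P(W\in I)-\Phi(I)|\le\frac Cq\Big\{(1+z)^4\Phi(I)+e^{-z^2/2}\Big\}+\frac{C}{q^{r-2}(1+z)^r}.\tag{1.3}$$

*(ii) If (1.2) holds with $r=\infty$, then (1.3) holds without its last term for $z\le c_*q^{1/4}$. For $z>c_*q^{1/4}$ we have $P(W\ge z)\le Ce^{-c(qz^2)^{1/3}}$.*

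Letting $\lambda\to\infty$ in (i), for $f$ and for $-f$, gives
$$|P(W\le z)-\Phi(z)|\le\frac{C(1+|z|)^3}{q}e^{-z^2/2}+\frac{C}{q^{r-2}(1+|z|)^r},\qquad z\in\mathbb R.$$
These are the orders familiar from sums of $q^2$ independent variables [11, 13]. Under the hypothesis of (ii), $P(W\in I)/\Phi(I)\to1$ whenever $z=o(q^{1/4})$ and $q\lambda\to\infty$. In particular the term $\lambda e^{-z^2/2}$ in Theorem 1.2 cannot be reduced. The other terms cannot be reduced either.

**Proposition 1.4** *Let $q$ be a large multiple of $4$. There are $f$ and $L$, satisfying (1.2) with $r=\infty$ and $B=1$, for which the following hold with absolute constants.*

*(i) For $0\le z\le cq^{1/4}$, some point of $[z,z+C/q]$ is an atom of $W$ of mass at least $cq^{-1}e^{-z^2/2}$.*

*(ii) $P(W\ge z)\ge e^{-C(qz^2)^{1/3}}$ for $1\le z\le cq$.*

*Moreover, for every $q$, $L$, $z\ge0$ and $2<r<\infty$, there is an $f$ satisfying (1.2) with $B=2$ such that*

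*(iii) $P(z\le W\le z+4)\ge\frac3{16}q^{2-r}(2+z)^{-r}$.*

By (ii), the Gaussian range $q^{1/4}$ is optimal up to a constant factor. It is shorter than Cramér's range $q^{1/3}$ for $q^2$ independent summands.

The proof does not use Stein's method, and it borrows several ideas.

- Rescaling to zero line sums and then eliminating unrepeated indices follows McCullagh's treatment of permanents [9].
- Passing from finitely many moments to relative errors is in the spirit of [16].
- Decoupling characteristic functions by Cauchy–Schwarz is standard in local limit theorems [1]. We treat the resulting chaos in the manner of Talagrand [19].
- The smoothing kernel is Ingham's [3], and isolating one large summand is classical [11].

The main new steps are Lemmas 2.2 and 2.5. Section 2 contains the lemmas, and Section 3 proves the results stated above.

## 2 Auxiliary Results

A *field* is a family $Y=(Y_x)$ of independent real random variables, indexed by the cells and independent of $\pi$. Put
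$$S=S(Y)=\sum_{e\in L}Y_{\pi e},\qquad h(x)=EY_x,\qquad Y^\circ=Y-Qh.$$
A function $g$ on the cells is *degenerate* if $\Pi g=g$, that is, if its sum over any one coordinate vanishes. A field is *centred* if $h$ is degenerate, so $Y^\circ$ is always centred. We write $\langle g\rangle$ for the average of $g$ over the cells. Norms of functions refer to this average, and $\|S\|_p=(E|S|^p)^{1/p}$.

The operator $Q$ is a signed sum of seven averaging operators, each of which produces a function of at most two coordinates. Hence
$$\sum_{e\in L}Qg(\pi e)=q^2\langle g\rangle\quad\text{for every }\pi.\tag{2.1}$$

**Lemma 2.1**

*(i) $S(Y^\circ)=S(Y)-ES(Y)$, $\|Y^\circ\|_p\le8\|Y\|_p$ and $\|Y^\circ\|_2^2=\|Y\|_2^2-\|Qh\|_2^2$.*

*(ii) If $Y$ is centred, then $\operatorname{Var}S=q^2\|Y\|_2^2+\frac{2q-1}{(q-1)^2}q^2\|h\|_2^2$.*

*(iii) If $\nu$ counts the rows with $|Y_{\pi e}|>y$, then $E\nu(\nu-1)\le2(E\nu)^2$.*

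**Proof.** Part (i) follows from (2.1), the description of $Q$ above, and the fact that $Q$ is an orthogonal projection.

(ii) Let $x,x'$ be uniform subject to differing in exactly $d\ge1$ given coordinates. Degeneracy gives
$$EY_xY_{x'}=(1-q)^{-d}\|h\|_2^2.\tag{2.2}$$
Each row differs from $3(q-1)$ rows in two coordinates, and from the other $(q-1)(q-2)$ rows in three. Summing gives (ii).

(iii) A cell lies in $\pi L$ with probability $1/q$. By symmetry, two cells that differ in one, two or three coordinates both lie in $\pi L$ with probability $0$, $\frac1{q(q-1)}$ or $\frac{q-2}{q(q-1)^2}$ respectively. Each is at most $2/q^2$. □

For the field (1.1), part (i) gives $q\|Y\|_r\le8\|f\|_r/(q\sigma)$. The cell averages of $f$ converge to $f$ in $L^2$. So, by (ii), $q\sigma$ converges to the $L^2$ distance from $f$ to the sums of functions of two variables. This proves the assertion following (1.2).

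For a complex function $g$ on the cells, put $a_0(g)=1$ and
$$a_k(g)=\sum_{H\subset L,\ |H|=k}E\prod_{e\in H}g(\pi e).$$

**Lemma 2.2** *Let $g$ be degenerate and $1\le k\le q/2$.*

*(i) If $\|g\|_2\le q^{-1}$ and $\|g\|_\infty\le q^{-\delta}$, where $0\le\delta\le1/50$, then*
$$|a_k(g)|\le8^kk^{6k}q^{-1-\delta(k-4)_+}.$$

*(ii) With $\kappa=\max(k,\sqrt q)$ and an absolute constant $C$,*
$$|a_k(g)|\le\big(C\|g\|_\infty\sqrt{q\kappa}\big)^k.$$

**Proof.** Since $a_1=0$, assume $k\ge2$. View $H$ as a hypergraph with three vertex classes, the edge $e$ having vertices $(j,e_j)$ for $j=1,2,3$. Two edges share at most one vertex. Let $H$ have $v$ vertices, of which $s$ are *leaves*, meaning that they have degree one. Then
$$\Big|E\prod_{e\in H}g(\pi e)\Big|\le8^kq^{-v}\Big|\sum_x\prod_{e\in H}g(x_e)\Big|,\tag{2.3}$$
where $x$ runs over the labellings of the vertices by $[q]$ that are injective on each class.

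By degeneracy, summing the label of a leaf over the unused labels gives minus the sum over the labels of the other vertices of its class. This identifies the leaf with one of at most $k$ vertices, and removes one or two leaves. Repeat until no leaf remains. The sum in (2.3) becomes a signed sum of similar sums over leafless quotients of $H$. Each quotient arises from $t$ identifications with $s/2\le t\le s$, and at most $k^t$ arise for a given $t$. There are at most $k^{3k}$ in all.

(i) Fix one quotient, and call a vertex *tied* if it is identified with another. At most $s$ non-leaves are tied. Let $n(H)$ count the class-preserving embeddings of $H$ in $L$, and put
$$\omega(H)=n(H)q^{-v}\sum_x\prod_{e\in H}|g(x_e)|,$$
now summing over all labellings that respect the identifications. There are at most $k^{3k}$ isomorphism types of $H$. It therefore suffices to prove
$$\omega(H)\le q^{-1-\delta(k-4)_+}.\tag{2.4}$$

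Apply the following operations as long as possible, with degrees computed before identification.

1. Delete an edge whose three vertices have degree at least three.
2. Delete an untied vertex of degree two and both its edges, if their other four vertices have degree at least three.

Neither operation decreases $n(H)$, because two vertices of an edge determine the third. Leaves and tied vertices survive, and no new leaf appears. Bounding the deleted factors by $q^{-\delta}$, we reach a hypergraph $H'$ with $k'\ge2$ edges and
$$\omega(H)\le q^{-\delta(k-k')}\omega(H').$$

Every summation variable in $\omega(H')$ occurs in at least two factors. Apply Cauchy–Schwarz one variable at a time, using also $\|\cdot\|_{\ell^\infty}\le\|\cdot\|_{\ell^2}$. This bounds the sum by $(\sum_x|g(x)|^2)^{k'/2}\le q^{k'/2}$.

Given an ordering of the edges, call an edge *fresh* if it has a vertex lying in no earlier edge. In an embedding, that vertex is determined by the other two. So if $H'$ has $v'$ vertices and $\ell$ fresh edges, then $n(H')\le q^{v'-\ell}$ and
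$$\omega(H')\le q^{-\gamma},\qquad\gamma=\ell-k'/2.$$

Join two edges of $H'$ when they share a vertex of degree two, and call the resulting components *clusters*. Choose a rooted spanning tree in each cluster, with the root containing a leaf if possible. List the clusters in turn, each with children before parents. Every non-root edge is fresh, and so is a root containing a leaf. Thus a cluster of $j$ edges contributes $j/2$ to $\gamma$ if it has a leaf, and at least $j/2-1$ otherwise.

A leafless cluster has $j\ge2$, since operation 1 is unavailable. If $j=2$, its shared vertex is tied, since operation 2 is unavailable. Let $k_1$ count the edges in clusters with leaves, and $k_3$ those in leafless clusters with $j\ge3$. There are at most $s\le3k_1$ leafless clusters with $j=2$. Hence $k'\le7k_1+k_3$ and
$$\gamma\ge k_1/2+k_3/6\ge k'/14.$$

Suppose that some leafless cluster has two or three edges, and list it first. All its edges are then fresh, because two edges share at most one vertex. It follows that $\gamma\ge3/2$; in the case of two edges, use $k_1\ge1$. If there is no such cluster, the contributions above give $\gamma\ge\max(1,k'/4)$. In either case $\gamma\ge1+(k'-4)_+/50$, and (2.4) follows.

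(ii) Put $\eta=\sqrt{k/q}$. A quotient with $t$ identifications has at most $q^{v-t}$ labellings, so (2.3) is at most $2\cdot8^k\|g\|_\infty^k\eta^s$. We must show that
$$\sum_{|H|=k}\eta^{s(H)}\le(C\sqrt{q\kappa})^k.\tag{2.5}$$

If $H$ has $m\le k$ vertices in the third class, at least $2m-k$ of them are leaves. The choices of these vertices therefore have total weight at most
$$\sum_m\binom qm\eta^{2m-k}\le e^k\eta^{-k}.$$
Once they are chosen, $H$ is a subgraph of an $m$-regular simple bipartite graph on the other $2q$ vertices.

That graph has at most $2q(4k)^j$ connected subgraphs with $j$ edges, since each is the image of a rooted plane tree with $j$ edges. A tree has at least two leaves, so the trees have total weight at most $2k(4k)^j$. A subgraph with a cycle has $j\ge4$. Removing an edge of the cycle shows that there are at most $2qj^2(4k)^{j-1}$ of these.

Give each edge the further weight $u=1/(8\sqrt{k\kappa})$. The connected subgraphs then have total weight at most
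$$2k\sum_{j\ge1}2^{-j}+\frac q{2k}\cdot\frac{k^2}{\kappa^2}\sum_{j\ge4}j^22^{-j}\le5k.$$
Decomposing into components, the left side of (2.5) is at most $e^k\eta^{-k}u^{-k}e^{5k}=(8e^6\sqrt{q\kappa})^k$. □

**Lemma 2.3** *Let $Y$ be centred and bounded. There are absolute constants $c_0,C$ with the following property. For complex $|\zeta|\le c_0/\|Y\|_\infty$ there are a degenerate $g_\zeta$ and a number $\Lambda(\zeta)$, both analytic in $\zeta$, such that*
$$Ee^{\zeta S}=e^{\Lambda(\zeta)}\sum_{k\ge0}a_k(g_\zeta),\qquad\|g_\zeta\|_p\le C|\zeta|\|Y\|_p\quad(1\le p\le\infty),$$
$$\big|\Lambda(\zeta)-\tfrac12\zeta^2q^2\|Y\|_2^2\big|\le C|\zeta|^3q^2\|Y\|_3^3.$$

**Proof.** Put $l(x)=\log Ee^{\zeta Y_x}$ and $\psi(w)=w-\log(1+w)$. Then $|l(x)|\le C|\zeta|E|Y_x|$, and $\Pi$ has norm at most $8$ on each $L^p$. For small $c_0$, the map $g\mapsto\Pi(l+\psi(g))$ is a contraction of the ball $\|g\|_\infty\le1/32$. Its fixed point $g=g_\zeta$ is degenerate, and is a uniform limit of analytic iterates. It satisfies $\|g\|_p\le8\|l\|_p+\|g\|_p/4$, which gives the norm bound.

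We have $\Pi(l-\log(1+g))=0$. By (2.1),
$$E(e^{\zeta S}\mid\pi)=e^{\Lambda}\prod_{e\in L}(1+g(\pi e)),\qquad\Lambda=q^2\langle l+\psi(g)\rangle.$$
Expanding the product gives the identity.

Since $g-\zeta h=\Pi(l-\zeta h+\psi(g))$, we have $\|g-\zeta h\|_{3/2}\le C|\zeta|^2\|Y\|_3^2$. Taylor's formula and Hölder's inequality now give
$$\langle l\rangle=\tfrac12\zeta^2\langle\operatorname{Var}Y_x\rangle+O(|\zeta|^3\|Y\|_3^3),\qquad\langle\psi(g)\rangle=\tfrac12\zeta^2\langle h^2\rangle+O(|\zeta|^3\|Y\|_3^3).$$
Adding these proves the estimate for $\Lambda$. □

Put $\Psi_n(\zeta)=e^{\Lambda(\zeta)}\sum_{k\le n}a_k(g_\zeta)$. As $a_k(g_\zeta)$ vanishes to order $k$ at zero,
$$ES^p=\Psi_n^{(p)}(0)\qquad(p\le n).\tag{2.6}$$

Call a centred field *admissible* if $q\|Y\|_2\le1$ and it is of one of the following types, each with its own even integer $K$:

- type (a): $\|Y\|_\infty\le Bq^{-\delta}$ with $0<\delta\le1/50$, and $K=2\lceil\log^2q\rceil$;
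- type (b): $\|Y\|_\infty\le B/q$, and $K=2\lfloor\sqrt q/2\rfloor$.

From now on constants may depend on $B,\delta,r$, and $q$ is large in terms of these.

**Lemma 2.4**

*(i) If $Y$ is centred and $p\le q/2$ is even, then $\|S\|_p\le C_p(q\|Y\|_2+\|Y\|_\infty)$.*

*(ii) If $Y$ is admissible, then for some constant $c_1\in(0,1]$,*
$$\Psi_K(\zeta)=e^{\Lambda(\zeta)}\{1+O((1+|\zeta|)^4/q)\},\quad|\Psi_K(\zeta)|\le Ce^{C|\zeta|^2}\qquad(|\zeta|\le c_1\sqrt K).$$
*Also $\|S\|_p\le C\sqrt p$ for even $p\le K$, and $P(|S|\ge u)\le Ce^{-cu^2}$ for $0\le u\le\sqrt K$.*

*(iii) If $Y$ is admissible of type (b), then $\|S\|_p\le Cp^{3/2}/\sqrt q$ for $p\ge\sqrt q$.*

**Proof.** (i) Scale so that $q\|Y\|_2+\|Y\|_\infty=1$. Lemma 2.3, Lemma 2.2(i) with $\delta=0$, and the homogeneity of $a_k$ give $|\Psi_p|\le C_p$ on $|\zeta|=c_0$. Apply Cauchy's estimate to (2.6).

(ii) The same lemmas give $|\Lambda|\le C|\zeta|^2$, and $|a_k(g_\zeta)|\le C|\zeta|^k/q$ for $1\le k\le4$. Let $5\le k\le K$. In type (a),
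$$|a_k(g_\zeta)|\le q^{-1}(CK^7q^{-\delta/5})^k\le q^{-1}2^{-k}.$$
In type (b), Lemma 2.2(ii) gives $|a_k(g_\zeta)|\le(C|\zeta|q^{-1/4})^k$, and these terms sum to $O(|\zeta|^4/q)$ if $c_1$ is small. This proves the bounds on $\Psi_K$. Cauchy's estimate on $|\zeta|=c_1\sqrt p$ gives the moments, and Markov's inequality gives the tail.

(iii) We may take $p$ even. If $p>q/2$, use $|S|\le Bq$. Otherwise, on $|\zeta|=c\sqrt{q/p}$ with $c$ small, we have $|\Lambda|\le Cp$ and $|a_k(g_\zeta)|\le2^{-k}$ for $k\le p$. Apply Cauchy's estimate to $\Psi_p$. □

The next proof uses Hoeffding's inequality and two further standard inequalities, both with absolute constants.

**(M)** (See [10].) Suppose a function of $\pi$ changes by at most $d$ when two values of one $\pi_j$ are interchanged. Then it deviates from its mean by $u$ or more with probability at most $2e^{-cu^2/(qd^2)}$.

**(T)** (See [18].) Let $\xi$ have independent coordinates in $[-2,2]$, and let $F\ge0$ be convex and $d$-Lipschitz. Then
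$$P\big(|F(\xi)-(EF(\xi)^2)^{1/2}|\ge u\big)\le Ce^{-cu^2/d^2}.$$
The usual statement is about the median, and implies that the two centres differ by $O(d)$.

**Lemma 2.5** *Let $Y$ be admissible, with $\operatorname{Var}S=1$ and $q\|Y\|_r\le B$ for some $r>2$. There is a constant $c_2>0$ such that*
$$|Ee^{\mathrm itS}|\le Ce^{-c\min(t^2,K)}\qquad(|t|\le c_2q).$$

**Proof.** *Step 1: random signs.* In each coordinate split $[q]$ into pairs, leaving one element over if $q$ is odd. A triple $(i,j,k)$ of pairs, one from each coordinate, defines a box of eight cells. Call the box *simple* if it contains exactly one row of $L$. For uniformly random pairings, a given row fails to lie in a simple box with probability at most
$$\frac3q+\frac{3(q-1)}{(q-1)^2}+\frac{q^2}{(q-1)^3}.$$
So we can fix pairings with at least $q^2/2$ simple boxes.

Attach independent uniform signs $\varepsilon_i,\eta_j,\omega_k$ to the pairs. Interchange the two values of the relevant permutation on each pair whose sign is $-1$. This preserves the law of $S$. Given $(\pi,Y)$, the sum $S$ is now affine in each of the three sign vectors.

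Let $\alpha_{ijk}/q$ be the coefficient of $\varepsilon_i\eta_j\omega_k$. Each row in the box contributes $\pm\Delta_{ijk}/8$ to $\alpha_{ijk}$, where $\Delta_{ijk}$ is the alternating sum of $qY$ over the image of the box under $\pi$. The number of non-zero $\alpha_{ijk}$ is at most $q^2$ in all, at most $2q$ with one index fixed, and at most $4$ with two fixed.

*Step 2: the coefficients.* We claim that, outside an event of probability $Ce^{-cK}$,
$$\sum\alpha_{ijk}^2\le8q^2,\qquad\#\{(i,j,k):|\alpha_{ijk}|\ge1/8\}\ge cq^2.\tag{2.7}$$

A box contains at most four rows. Hence $\sum\alpha_{ijk}^2$ is at most $4q^2$ times the average of $S(Y^2)$ over the eight sign choices that are constant in each coordinate. With $y=\|Y\|_\infty$, the field $(Y^2/y)^\circ$ is admissible of the same type as $Y$, with $8B$ in place of $B$. Since $ES(Y^2)\le1$, Lemma 2.4(ii) gives
$$P(S(Y^2)>2)\le(Cy\sqrt K)^K\le e^{-K}.$$
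This proves the first claim.

By (2.2), all cross terms in $E\Delta_{ijk}^2$ are non-negative. So $E\Delta_{ijk}^2\ge8q^2\|Y\|_2^2\ge4$. Also $\|\Delta_{ijk}\|_r\le8B$, and Hölder's inequality gives $P(|\Delta_{ijk}|\ge1)\ge c$. Given $\pi$, the number of simple boxes with $|\Delta_{ijk}|\ge1$ is a sum of at most $q^2$ independent indicators. Its conditional mean changes by at most $4q$ under a transposition. Hoeffding's inequality and (M) prove the second claim. We now fix $(\pi,Y)$ satisfying (2.7).

*Step 3: thinning.* Assume $t\ne0$ and put
$$\rho=\min\{1,\max(q^{-1/2},q^{1/4}/|t|)\}.$$
Consider only triples with $\alpha_{ijk}\ne0$, and give each the weight $1+\alpha_{ijk}^2$. The total weight is at most $9q^2$. Select each $i$ and each $j$ independently with probability $\rho$, and select a triple when both its $i$ and its $j$ are selected. The *load* of an index is the weight of the selected triples containing it. Discard each $i$ or $j$ with load above $A\rho q$, and each $k$ with load above $A\rho^2q$.

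Given that a triple is selected, the expected load of its third index is at most $\rho^2$ times the total weight at that index, plus the weight of the triples sharing at least two indices with it. The sum of these bounds over all triples is at most $9q^2(2\rho^2q+12)$. For each of the other indices the corresponding sum is at most $9q^2(2\rho q+12)$. Since $\rho^2q\ge1$, Markov's inequality shows that on average at most $C\rho^2q^2/A$ selected triples are lost.

Take $A$ to be a large constant. By (2.7), for some selection the surviving indices satisfy
$$V:=\sum\alpha_{ijk}^2\ge c\rho^2q^2.$$
Fix this selection, and restrict all sums below to the surviving indices. The loads of $i$ and $j$ are at most $CV/\sqrt q$, and those of $k$ are at most $CV/q$.

*Step 4: decoupling.* Let $\xi_i=\varepsilon_i-\varepsilon_i'$ and $\xi_j'=\eta_j-\eta_j'$, where $\varepsilon',\eta'$ are independent copies of the surviving signs. Apply Cauchy–Schwarz twice, keeping the other signs fixed, and then average over $\omega$. This gives
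$$|E_{\rm signs}e^{\mathrm itS}|^4\le E\prod_k|\cos(tD_k/q)|,\qquad D_k=\sum_{i,j}\alpha_{ijk}\xi_i\xi_j'.\tag{2.8}$$

Write $D=N(\xi)\xi'$, where $N(\xi)_{kj}=\sum_i\alpha_{ijk}\xi_i$. By Cauchy–Schwarz and the load bounds, the operator and Hilbert–Schmidt norms satisfy
$$\|N(u)\|^2\le CVq^{-1}|u|^2,\qquad\|N(u)\|_{HS}^2\le CVq^{-1/2}|u|^2\tag{2.9}$$
for every real vector $u$.

Expand $N(\xi)^TN(\xi)$ in the products $\xi_i\xi_{i'}$. The part with $i=i'$ has norm at most $16$ times the largest load of a $j$. The remainder has expected squared Hilbert–Schmidt norm at most
$$C\sum_{i,i',j,j'}\Big(\sum_k\alpha_{ijk}\alpha_{i'j'k}\Big)^2\le C\sum_k\Big(\sum_{i,j}\alpha_{ijk}^2\Big)^2\le CV^2/q.$$
Thus $E\|N(\xi)\|^2\le CV/\sqrt q$, while $E\|N(\xi)\|_{HS}^2=2V$. By (2.9) and (T), outside an event of probability $Ce^{-c\sqrt q}$,
$$\|N(\xi)\|^2\le CV/\sqrt q,\qquad\|N(\xi)\|_{HS}^2\ge V.$$
For such $\xi$, apply (T) to $\xi'\mapsto|N(\xi)\xi'|$, whose mean square is at least $2V$. We obtain $P(|D|^2<V)\le Ce^{-c\sqrt q}$.

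If $\rho=q^{-1/2}$, then $|D_k|\le4A$, so $|tD_k/q|\le1$ when $c_2=1/(4A)$. Otherwise $\rho|t|\le q^{1/4}$, and
$$(t/q)^2\sum_i\Big(\sum_j\alpha_{ijk}\xi_j'\Big)^2\le16A/\sqrt q.$$
Hoeffding's inequality, applied given $\xi'$, then shows that $\max_k|tD_k/q|\le1$ outside an event of probability $Ce^{-c\sqrt q}$.

Since $|\cos u|\le e^{-u^2/2}$ for $|u|\le1$, the right side of (2.8) is at most $e^{-ct^2\rho^2}+Ce^{-c\sqrt q}$. Finally, $t^2\rho^2\ge\min(t^2,\sqrt q)$. □

**Lemma 2.6** *Under the hypotheses of Lemma 2.5, put $\beta=q^{-1}+q^2\|Y\|_3^3$. For every interval $J$,*
$$|P(S\in J)-\Phi(J)|\le C\beta\int_J(1+|w|)^4\varphi(w)\,dw+\frac Cq\sup_J\varphi+Ce^{-cK}.$$

**Proof.** In both types $\beta K^2\le C$, because $\beta\le q^{-1}+\|Y\|_\infty$. Lemmas 2.1(ii), 2.3 and 2.4(ii) give
$$\Psi_K(\zeta)=e^{\zeta^2/2}\{1+O(\beta(1+|\zeta|)^4)\}\qquad(|\zeta|\le c_1\sqrt K).\tag{2.10}$$

Let $T=c_3\sqrt K$, where $c_3\le c_1/2$ is small. By (2.6), $Ee^{\mathrm itS}$ and $\Psi_K(\mathrm it)$ have the same Taylor polynomial of degree $K-1$. For real $|t|\le T$, the first remainder is at most $T^KES^K/K!\le(Cc_3)^K$. By Cauchy's estimate, the second is at most $Ce^{K/2}(c_3/c_1)^K$. Hence
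$$|Ee^{\mathrm itS}-\Psi_K(\mathrm it)|\le Ce^{-K}\qquad(|t|\le T).\tag{2.11}$$

Define the bounded function
$$d(w)=\frac1{2\pi}\int_{-T}^Te^{-\mathrm itw}\Psi_K(\mathrm it)\,dt.$$
For $|w|\le T$, move the contour $\zeta=\mathrm it$ to $\zeta=w+\mathrm it$. By (2.10), the horizontal segments contribute $O(Te^{-T^2/2})$, and
$$d(w)=\varphi(w)\{1+O(\beta(1+|w|)^4)\}+O(e^{-cK}).\tag{2.12}$$

Let $Z$ be independent of $S$, with density proportional to
$$\prod_{j\ge1}\Big(\frac{\sin(b_jw)}{b_jw}\Big)^2,\qquad b_j=\frac{c_2}{4j^2}.$$
Its characteristic function vanishes outside $[-c_2,c_2]$. Each factor with $b_j|w|\ge2$ is at most $1/4$, so $Ee^{c\sqrt{|Z|}}\le C$. In particular $P(|Z|>q)\le Ce^{-cK}$.

By Fourier inversion, (2.11) and Lemma 2.5, the density of $S^*=S+Z/q$ is $Ed(w-Z/q)+O(qe^{-cK})$. The factor $q$ can be absorbed because $K/\log q\to\infty$. For $|w|\le T$ and $|Z|\le q$, we have $|wZ|/q\le q^{-1/4}\sqrt{|Z|}$. Therefore
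$$E(1+|Z|)e^{|wZ|/q}\,\mathbb I(|Z|\le q)\le C.\tag{2.13}$$
Also $|\varphi(w-u)-\varphi(w)|\le(1+|w|)|u|e^{|wu|}\varphi(w)$ for $|u|\le1$. It follows that the density of $S^*$ satisfies (2.12) for $|w|\le T-1$. The mass outside this range is $O(e^{-cK})$ by Lemma 2.4(ii). Thus, for every interval $J$,
$$|P(S^*\in J)-\Phi(J)|\le C\beta\int_J(1+|w|)^4\varphi(w)\,dw+Ce^{-cK},$$
and also $P(S^*\in J)\le C\Phi(J)+Ce^{-cK}$.

It remains to remove $Z$. Choose $b$ with $P(|Z|\le b)\ge1/2$. For $|w|\le T$ and $0\le u\le q$,
$$P(|S-w|\le u/q)\le2P\big(|S^*-w|\le(u+b)/q\big)\le C\frac{1+u}qe^{|w|u/q}\varphi(w)+Ce^{-cK}.$$
By (2.13),
$$P(|S-w|\le|Z|/q)\le C\varphi(w)/q+Ce^{-cK}.$$
For $|w|>T$ this follows from Lemma 2.4(ii). If exactly one of $S,S^*$ lies in $J$, then $|S-w|\le|Z|/q$ for an endpoint $w$ of $J$. The lemma follows. □

**Lemma 2.7** *Let $Y$ be centred, with $q\|Y\|_r\le B$ and $2<r<\infty$, and let $x$ be a cell. There is a variable $S'$, having the conditional law of $S-Y_x$ given $x\in\pi L$, such that $E(S-S')^2\le Cq^{2/r-1}$.*

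**Proof.** Put $\vartheta=B^2q^{2/r-1}$. By Hölder's inequality, $q^{-1}\sum EY_{x'}^2\le\vartheta$ when $x'$ runs over a slice, that is, over the cells with one coordinate fixed.

For a permutation $\tau$, put $R(\tau,k)=\sum_iY_{(i,\tau i,k)}$. Let $R'(\tau,k)$ be the same sum without the term $i=x_1$. If $\tau$ is uniform, degeneracy gives
$$ER(\tau,k)^2=\frac1q\sum_{i,j}EY_{(i,j,k)}^2+\frac1{q(q-1)}\sum_{i,j}h(i,j,k)^2\le2\vartheta.$$
Conditioning on $\tau x_1\ne x_2$ at most doubles this bound.

To condition on $\tau x_1=x_2$, interchange the values of $\tau$ at $x_1$ and $i=\tau^{-1}x_2$, and call the result $\tau'$. With $j=\tau x_1$,
$$R'(\tau',k)=R(\tau,k)+Y_{(i,j,k)}-Y_{(x_1,j,k)}-Y_{(i,x_2,k)}.$$
Each of the last three cells lies in a fixed slice and has point probabilities at most $1/q$. So $ER'(\tau',k)^2\le C\vartheta$.

Now define $\tau_k$ by $(i,\tau_ki,k)\in\pi L$, and let $n$ be the level with $\tau_nx_1=x_2$. Given $\pi_1,\pi_2$, this level is uniform. Interchanging the values $n$ and $x_3$ of $\pi_3$ gives the conditional law of $\pi$ given $x\in\pi L$. Let $S'$ be the sum over the new design with $x$ omitted. Then
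$$S-S'=Y_{(x_1,x_2,n)}+R'(\tau_n,n)-R'(\tau_n,x_3)+R(\tau_{x_3},x_3)-R(\tau_{x_3},n).$$
The first term has second moment at most $\vartheta$, and the others cancel if $n=x_3$. Given any other value of $n$, symmetry shows that $\tau_n$ is uniform subject to $\tau_nx_1=x_2$, and that $\tau_{x_3}$ is uniform subject to $\tau_{x_3}x_1\ne x_2$. The preceding bounds therefore apply. □

## 3 Proofs of the Main Results

In this section $Y$ is the centred field (1.1), so that $W=S(Y)$ and $1-C/q\le q^2\|Y\|_2^2\le1$. For bounded $q$, Theorem 1.3 follows from $\|W\|_r\le qB$ and Markov's inequality. We may thus assume that $q$ is large.

**Proof of Theorem 1.3(ii).** The field is admissible of type (b), and $\beta\le C/q$. The mean of an increasing function under the normal law conditioned on $I$ is at most its mean conditioned on $[z,\infty)$. Hence
$$\int_I(1+w)^4e^{w/(1+z)}\varphi(w)\,dw\le C(1+z)^4\Phi(I).\tag{3.1}$$
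If $c_*$ is small and $z\le c_*q^{1/4}$, then $e^{-cK}\le Cq^{-1}e^{-z^2/2}$. Lemma 2.6 now gives the first assertion.

For $z\ge C_1q^{1/4}$ with $C_1$ large, use Lemma 2.4(iii) and Markov's inequality with $p=c(qz^2)^{1/3}$. For $c_*q^{1/4}<z<C_1q^{1/4}$, use the tail bound in Lemma 2.4(ii). □

**Proof of Theorem 1.3(i).** Put $\delta=(r-2)/(7r^2)<1/50$. Let $\xi$ have the law of $Y_{\pi e}$, so that
$$q^2E|\xi|^r\le B^rq^{2-r}.\tag{3.2}$$
For a level $y$, let $\widehat Y_x=Y_x\mathbb I(|Y_x|\le y)$ and $\widehat W=S(\widehat Y)$, and let $\nu$ be as in Lemma 2.1(iii).

*Case 1: $z>q^\delta$.* Take $y=\sqrt z$. If $W\ge z$, then $\nu\ge2$, or some $|Y_{\pi e}|$ exceeds $z/2$, or $\widehat W\ge z/2$. By (3.2) and Lemma 2.1(iii), the first two events have probability $O(q^{2-r}z^{-r})$.

Since $E\xi=0$ and $y\ge1$, we have $|E\widehat W|\le q^2E\xi^2\le1$. Lemma 2.4(i) gives $\|\widehat W\|_p\le C_p\sqrt z$. For a fixed even $p\ge2r+2(r-2)/\delta$,
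$$P(\widehat W\ge z/2)\le Cz^{-p/2}\le Cq^{2-r}z^{-r}.$$
The same bound holds for $\Phi(I)$, and (1.3) follows.

*Case 2: $z\le q^\delta$.* Take $y=q^{-\delta}$ and $\epsilon=q^{2-r+r\delta}$. Let $\mathcal E$ be the right side of (1.3) with $C=1$. By the choice of $\delta$,
$$\epsilon^2+\epsilon q^{-(r-2)/(3r)}\le2q^{2-r-r\delta}\le C\mathcal E.\tag{3.3}$$
Quantities that decay faster than every power of $q$ are also $O(\mathcal E)$. Put $\beta_0=q^{-1}+q^{2-r}$. Considering $r\ge3$ and $r<3$ separately for the first bound, we have
$$q^2E|\xi|^3\mathbb I(|\xi|\le1)\le C\beta_0,\qquad\beta_0(1+z)^4\Phi(I)\le C\mathcal E.\tag{3.4}$$

*The truncated sum.* For $k=0,1,2$, (3.2) gives $q^2E|\xi|^k\mathbb I(|\xi|>y)\le C\epsilon$. Put $m_k=q^2E\xi^k\mathbb I(|\xi|>y)$. Then $E\nu=m_0$ and $E\widehat W=-m_1$.

Since $Y$ is centred, $QE\widehat Y=-QE(Y-\widehat Y)$. A function $u$ of two coordinates satisfies $\|u\|_2\le q\|u\|_1$, so
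$$\|QE\widehat Y\|_2\le7q\|Y-\widehat Y\|_1\le C\epsilon/q.$$
By Lemma 2.1,
$$\hat\sigma^2:=\operatorname{Var}\widehat W=1-m_2+O(q^{-1}+\epsilon^2).$$
For $|w|\le\log q$, the normal density with mean $-m_1$ and variance $\hat\sigma^2$ is therefore at most $C\varphi(w)$, and it equals
$$\varphi(w)\Big\{1-m_1w-\tfrac12m_2(w^2-1)+O\big((1+|w|)^4(q^{-1}+\epsilon^2)\big)\Big\}.$$
On $|w|>\log q$, the contributions of both normal densities decay faster than every power of $q$.

Apply Lemma 2.6 to $\widehat Y^\circ/\hat\sigma$. After enlarging $B$, this field is of type (a), and it has $\beta\le C\beta_0$. Put $G(u)=\Phi(I-u)$. Using (3.1), (3.3) and (3.4), we obtain
$$P(\widehat W\in I)=G(0)-m_1G'(0)-\tfrac12m_2G''(0)+O(\mathcal E).\tag{3.5}$$
The same lemma, together with $P(W\ne\widehat W)\le m_0$, gives
$$|P(W\in J)-\Phi(J)|\le C(\epsilon+q^{-1})\quad\text{for every interval }J.\tag{3.6}$$

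*The large summands.* Let $W_x$ be the sum of $Y$ over $\pi L\setminus\{x\}$. If $\nu\le1$, then
$$\mathbb I(W\in I)=\mathbb I(\widehat W\in I)+\sum_{x\in\pi L}\mathbb I(|Y_x|>y)\{\mathbb I(W_x+Y_x\in I)-\mathbb I(W_x\in I)\}.$$
In general the two sides differ by at most $2\nu(\nu-1)$, whose mean is $O(\epsilon^2)$.

By (3.6), Lemma 2.7 and Chebyshev's inequality, every interval $J$ satisfies
$$|P(W_x\in J\mid x\in\pi L)-\Phi(J)|\le C\big(\epsilon+q^{-(r-2)/(3r)}\big).$$
The variable $Y_x$ is independent of $(\pi,W_x)$. Taking expectations and using (3.3) and (3.5), we get
$$P(W\in I)=\Phi(I)+q^2E\,\Gamma(\xi)\mathbb I(|\xi|>y)+O(\mathcal E),\tag{3.7}$$
where $\Gamma(u)=G(u)-G(0)-uG'(0)-\frac12u^2G''(0)$.

If $|u|\le1/(1+z)$, Taylor's formula and (3.1) give $|\Gamma(u)|\le C|u|^3(1+z)^4\Phi(I)$. By (3.4), this range contributes $O(\mathcal E)$ to (3.7).

Let $|u|>1/(1+z)$. Then each of $1$, $|u|$, $u^2$ is at most $(1+z)^r|u|^r$. Moreover $G(0)$, $G'(0)$ and $G''(0)$ are $O((1+z)^4e^{-z^2/2})$. If $|u|\le z/2$, then $G(u)\le e^{-z^2/8}$. Otherwise $|u|\ge(1+z)/4$, and $G(u)\le(4|u|/(1+z))^r$. In both cases
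$$|\Gamma(u)|\le C|u|^r(1+z)^{-r}.$$
By (3.2), this range also contributes $O(\mathcal E)$. □

**Proof of Theorem 1.2.** If $(1+z)^4\le q$, then
$$\{1+(1+z)^4/q\}\Phi(I)\le2\lambda\varphi(z).$$
If $(1+z)^4>q$ and $r<\infty$, the left side is at most $C(1+z)^{-r-4(r-2)}\le Cq^{2-r}(1+z)^{-r}$. So (i) follows from (1.3).

In (ii), for $z\le c_*q^{1/4}$ the factor $(1+z)^4/q$ is bounded, and we use $\Phi(I)\le\lambda\varphi(z)$. For larger $z$ we have $(qz^2)^{1/3}\ge c\sqrt q$. Decreasing $c$ in the tail bound of Theorem 1.3(ii) then supplies the factor $1/q$. □

**Proof of Proposition 1.4.** Take
$$L=\{(i,j,k):i+j+k\equiv0\pmod q\},\qquad f(u)=\prod_{j=1}^3\operatorname{sign}(u_j-\tfrac12).$$
The cell means are degenerate, and Lemma 2.1(ii) gives $\sigma=1/(q-1)$. Hence $q\|Y\|_\infty\le1$ and
$$W=\frac{q-1}{q^2}T,\qquad T=\sum_{(i,j,k)\in L}u_iv_jw_k,$$
where $u,v,w$ are independent uniform sign vectors with sum zero.

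(i) Use Theorem 1.3(ii) with $\lambda=b/q$, where $b$ is a large constant. For $z\le cq^{1/4}$ with $c$ small, it gives $P(W\in I)\ge\varphi(z)/q$. Since $T$ is an integer, $I$ contains at most $2b+1$ values of $W$.

(ii) Let $\theta$ be the least multiple of $4/q$ that is at least $(4z/q)^{1/3}$. For $1\le z\le cq$, we have $\theta\le1/2$ and $\theta^2q\le C(qz^2)^{1/3}$. Consider the event that each of $u,v,w$ has exactly $(1+\theta)q/4$ plus signs in even positions. Its probability is
$$\bigg\{\binom{q/2}{(1+\theta)q/4}^2\Big/\binom q{q/2}\bigg\}^3\ge q^{-6}e^{-C\theta^2q}.$$

Conditionally on this event, the three vectors are independent and their $i$th entries have mean $(-1)^i\theta$. Thus $T$ has conditional mean $\theta^3q^2$. As $T\le q^2$, the conditional probability that $T\ge\theta^3q^2/2$ is at least $\theta^3/2$, and in that case $W\ge z$. The polynomial factors are absorbed because $(qz^2)^{1/3}\ge q^{1/3}$.

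(iii) Put $p=(q(z+2))^{-r}$. Choose $f$ so that in every cell it takes the values $\pm q(z+2)$ with probability $p/2$ each, and the values $\pm b$ with probability $(1-p)/2$ each. Here $b\in(0,1]$ is chosen to make the variance one. Then $E|f|^r\le2$, and $qW$ is a sum of $q^2$ independent variables with this law. So (1.2) holds with $B=2$.

Since $q^2p\le1/4$, with probability at least $q^2p/4$ one summand equals $q(z+2)$ and all the others equal $\pm b$. Conditionally on this, Chebyshev's inequality gives $|W-(z+2)|\le2$ with probability at least $3/4$. □
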